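# Heterogeneous Delays as a Substitute for Phase Lead in Distributed Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks whether communication delays can do the job of the phase lead compensator in passivity-based distributed optimization. We remove the compensator from the algorithm of Li, Yamashita, Hatanaka and Chesi and keep its scattering transformation. First, we prove that the resulting algorithm solves every solvable smooth convex problem satisfying Slater's condition if and only if the delays of the closed walks in the network have no common divisor. Then, for every network and every pattern of positive delays, we determine the worst-case order of the time-averaged squared residual. It is $1$, $t^{-1/2}$ or $t^{-1}$. Below a sharp resonance threshold, the order $t^{-1}$ of the compensated algorithm is attained exactly when some cycle has different delays in its two directions. Finally, the results are applied to a matching problem on a ring.

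## I. Introduction

Primal-dual gradient dynamics allow a network of agents to minimize a sum of private convex functions under private constraints. Without strict convexity, these dynamics may oscillate forever [5]. They may also be destabilized by communication delays.

Passivity offers a remedy for each difficulty. Phase lead compensation removes the oscillations [3]. The scattering transformation [7] makes delayed channels passive, and it yields convergence under strict convexity assumptions in [2], [6]. The work [1] combines both remedies with the smooth generalized Lagrangian of [4] to treat general convex costs under heterogeneous delays. It gives no convergence rate. In all these works the damping comes from curvature or from a compensator, and the delays are only tolerated.

In other fields, delays are known to suppress oscillations. This is the amplitude death of coupled oscillators [8], [9]. Closest to the mechanism below, [10] shows that harmonic agreement trajectories of linear agents survive a transmission delay only under a phase condition. Irrational length ratios play a similar role in networks of vibrating strings [11]. These results concern linear systems or particular oscillators, and do not provide global convergence or worst-case rates for convex programs.

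In this work, we determine exactly when the delays make the compensator in [1] unnecessary. Let $\theta$ be the greatest common divisor of the delays of all closed walks, with $\theta=0$ if there is none. We prove that the uncompensated algorithm converges on all problems if and only if $\theta=0$. For problems whose local Lagrangians have Hessians bounded by $K$, the worst-case time average of the squared residual has the following exact order.

| Delay pattern | Order |
|---|---|
| $\theta K\ge 2\pi$ | $1$ |
| $\theta K<2\pi$, every cycle has the same delay in both directions | $t^{-1/2}$ |
| $\theta K<2\pi$, some cycle does not | $t^{-1}$ |

No Diophantine condition on the delays is needed. For comparison, we also prove the bound $O(t^{-1})$ for the compensated algorithm, and show that one compensated agent suffices for it.

## II. Preliminaries

Notations: $\imath=\sqrt{-1}$, and $\|y\|_t$ is the norm of a signal $y$ in $L^2(0,t)$. For $\ell\ge0$, define
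$$(\mathsf A_\ell y)(t)=y(t+\ell),\qquad \Delta_\ell=\mathsf A_\ell-1,\qquad (\mathsf I_\ell y)(t)=\int_t^{t+\ell}y .$$
The symbol $P[\omega]$ of such an operator is defined by $Pe^{\imath\omega t}=P[\omega]e^{\imath\omega t}$.

The communication graph has $N\ge2$ nodes, weights $a_{ij}=a_{ji}>0$ on its edges, and Laplacian $L$. We put $\mathbf L=L\otimes I_n$. The set $\mathcal E$ contains both orientations of each edge, and $\sum_j$ runs over the neighbors of $i$. The delay from $i$ to $j$ is a constant $T_{ij}>0$, and $\tau_{ij}=T_{ij}+T_{ji}$ is the round-trip time.

The delay $T(\gamma)$ of a walk $\gamma$ is the sum of the delays along it. Let $\theta$ be the largest positive number of which every closed-walk delay is an integer multiple, and let $\theta=0$ if no such number exists. The delays are *reciprocal* if every closed walk has the same delay as its reverse. In both definitions it suffices to use closed walks through one fixed node, since any closed walk can be joined to that node by a path traversed in both directions.

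We end this section with a finite-horizon form of Plancherel's theorem.

**Lemma 1.** *Let $P_0,\dots,P_m$ be finite linear combinations of operators $\mathsf A_\ell$ and $\mathsf I_\ell$ such that*
$$|P_0[\omega]|\le\alpha_0|\omega|+\alpha_1\sum_{k\ge1}|P_k[\omega]|\qquad\text{for all real }\omega.$$
*There is a constant $C$, depending only on these data, such that every bounded, locally $H^1$ signal satisfies*
$$\|P_0y\|_t\le\alpha_0\|\dot y\|_t+\alpha_1\sum_{k\ge1}\|P_ky\|_t+C\sup\|y\|\qquad\text{for all }t\ge0 .$$

*Proof.* Let $\tilde y$ be the continuous function that equals $y$ on $[0,t]$, vanishes outside $[-1,t+1]$, and is affine on the two remaining intervals. Plancherel's theorem gives the inequality for $\tilde y$ in $L^2(\mathbb R)$ with $C=0$. The derivative of $\tilde y$ has norm at most $\|\dot y\|_t+\sqrt2\sup\|y\|$. The signals $P_k\tilde y$ and $1_{[0,t]}P_ky$ are bounded by a multiple of $\sup\|y\|$. They agree outside a set of measure $2\ell_{\max}+2$, where $\ell_{\max}$ is the largest $\ell$ that occurs. ∎

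## III. Passivity-Based Algorithm Without Phase Lead Compensation

Consider the problem
$$\min_{z\in\mathbb R^n}\sum_i f_i(z)\quad\text{s.t.}\quad g_{ik}(z)\le0,\quad h_i(z)=0,\tag{1}$$
where each agent has finitely many constraints, possibly none, and $h_i$ is affine with Jacobian $H_i$.

**Assumption 1.** The functions $f_i$ and $g_{ik}$ are convex and $C^2$. Problem (1) has an optimal solution and satisfies Slater's condition.

**Assumption 2.** The graph is connected.

Both assumptions are in force throughout.

### A. The Algorithm

Put $v_i=\mathrm{col}(\lambda_i,\mu_i)$, $q_i=\mathrm{col}(x_i,\xi_i)$ and
$$\mathcal L_i(z,v_i)=f_i(z)+\sum_k\lambda_{ik}^2g_{ik}(z)+\mu_i^Th_i(z).$$
When each compensator is replaced by an integrator, the delayed algorithm of [1] becomes
$$\begin{aligned}\dot x_i&=-\nabla_z\mathcal L_i(x_i,v_i)+\textstyle\sum_jp^x_{ij},&\dot\xi_i&=\textstyle\sum_jp^\xi_{ij},\\ \dot\lambda_{ik}&=2\lambda_{ik}g_{ik}(x_i),&\dot\mu_i&=h_i(x_i).\end{aligned}\tag{2}$$
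The port variables $p_{ij}=\mathrm{col}(p^x_{ij},p^\xi_{ij})$ and $r_{ij}=\mathrm{col}(r^x_{ij},r^\xi_{ij})$ satisfy
$$p_{ij}=E_{ij}(r_{ij}-q_i),\qquad E_{ij}=a_{ij}\begin{bmatrix}1&-1\\1&0\end{bmatrix}\otimes I_n.\tag{3}$$
Neighbors exchange the scattering variables
$$s^{\rm out}_{ij}=\frac{-p_{ij}+\eta r_{ij}}{\sqrt{2\eta}},\qquad s^{\rm in}_{ij}=\frac{p_{ij}+\eta r_{ij}}{\sqrt{2\eta}},\qquad s^{\rm in}_{ji}(t)=s^{\rm out}_{ij}(t-T_{ij}),\tag{4}$$
where $\eta>0$. Write $w=(x,\xi,\lambda,\mu)$. An initial condition consists of $w(0)$, with $\lambda(0)>0$, and square-integrable histories of $s^{\rm out}_{ij}$ on $[-T_{ij},0)$. The channels are initially *empty* if these histories vanish, as they do in [1].

Define the generalized Lagrangian and the squared residual by
$$\Phi(w)=\sum_i\mathcal L_i(x_i,v_i)-\tfrac12\xi^T\mathbf Lx,\qquad R(t)=\|\nabla\Phi(w(t))\|^2 .$$
A point $w^*$ with $\lambda^*\ge0$ and $\nabla\Phi(w^*)=0$ is called *stationary*. At such a point all $x_i^*$ equal a common $z^*$, $h_i(z^*)=0$, and $\lambda^*_{ik}g_{ik}(z^*)=0$. It is a *KKT point* if also $g_{ik}(z^*)\le0$ for all $i,k$, in which case $z^*$ solves (1). KKT points exist by the two assumptions.

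We will use the signals
$$e_{ij}=r^x_{ij}-x_i,\qquad u_{ij}=p^x_{ij}-\tfrac12a_{ij}(\xi_i-\xi_j).$$
By (2) and (3),
$$\dot x_i=-\nabla_{x_i}\Phi+\sum_ju_{ij},\qquad p^\xi_{ij}=a_{ij}e_{ij},\qquad r^\xi_{ij}=\frac{\xi_i+\xi_j}2+e_{ij}-\frac{u_{ij}}{a_{ij}}.\tag{5}$$

### B. Energy Balance

Given a stationary point, put $r^*_{ij}=(q_i^*+q_j^*)/2$ and $p^*_{ij}=E_{ij}(r^*_{ij}-q^*_i)=-p^*_{ji}$. These values form an equilibrium of (2)–(4). A bar denotes the deviation from it. Following [1], [2], define
$$S_i=\tfrac12\|\bar q_i\|^2+\tfrac12\|\bar\mu_i\|^2+\sum_k\Big[\tfrac14(\lambda_{ik}^2-\lambda_{ik}^{*2})-\tfrac12\lambda_{ik}^{*2}\ln\frac{\lambda_{ik}}{\lambda^*_{ik}}\Big],$$
$$V=\sum_iS_i+\frac12\sum_{(i,j)\in\mathcal E}\int_{t-T_{ij}}^t\|\bar s^{\rm out}_{ij}\|^2 .$$
The logarithmic term is omitted when $\lambda^*_{ik}=0$. The inequality $\ln b\le b-1$ gives $V\ge\frac14\|w-w^*\|^2$.

The next lemma is the passivity computation of [1], [2]. We need it also for stationary points that are not feasible.

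**Lemma 2.** *Let $\beta_i=\mathcal L_i(z^*,v_i)-\mathcal L_i(x_i,v_i)+\bar x_i^T\nabla_z\mathcal L_i(x_i,v_i)\ge0$. Then*
$$\dot V\le-\sum_{(i,j)\in\mathcal E}a_{ij}\|e_{ij}\|^2-\sum_i\beta_i+\sum_{i,k}\lambda_{ik}^2g_{ik}(z^*).\tag{6}$$
*Equality holds if all $f_i$ and $g_{ik}$ are affine.*

*Proof.* Differentiation gives
$$\dot S_i-\sum_j\bar q_i^T\bar p_{ij}=-\bar x_i^T\big[\nabla_z\mathcal L_i(x_i,v_i)-\nabla_z\mathcal L_i(z^*,v_i^*)\big]+\mathcal L_i(x_i,v_i)-\mathcal L_i(x_i,v_i^*).$$
By convexity of $\mathcal L_i(\cdot,v_i^*)$, the right side is at most
$$-\beta_i+\mathcal L_i(z^*,v_i)-\mathcal L_i(z^*,v_i^*)=-\beta_i+\sum_k\lambda_{ik}^2g_{ik}(z^*),$$
with equality in the affine case. By (4), the channel term of $V$ has derivative $-\sum\bar r_{ij}^T\bar p_{ij}$. By (3), $(\bar r_{ij}-\bar q_i)^T\bar p_{ij}=a_{ij}\|e_{ij}\|^2$. ∎

Since $E_{ij}+\eta I$ is invertible, $r_{ij}$ is determined by $q_i$ and $s^{\rm in}_{ij}$. The method of steps therefore gives a unique local Carathéodory solution, with $\lambda>0$ and locally square-integrable port variables. For a KKT point, $V$ is nonincreasing, so the solution is global and $w$ is bounded.

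For $K,D>0$, let $\mathcal P(K,D)$ be the class of problems and initial conditions, in any dimension, that admit a KKT point such that

- $V(0)\le D^2$;
- for every $i$, the Hessian of $\mathcal L_i$ in $(z,v_i)$ has norm at most $K$ on the ball of radius $2D$ around $(z^*,v_i^*)$.

Every problem with any initial condition belongs to some such class, and its trajectory stays in these balls.

Below, $C$ denotes constants that depend only on $K$, $D$ and the network, meaning the graph, weights, delays and $\eta$. We write $y\approx y'$ if $y-y'$ has norm at most $C$ in $L^2(0,\infty)$. This relation is preserved by $\mathsf A_\ell$ and $\mathsf I_\ell$.

Put $d_i=\nabla_z\mathcal L_i(x_i,v_i)-\nabla_z\mathcal L_i(z^*,v_i)$. Then
$$e_{ij}\approx0,\qquad\dot\xi\approx0,\qquad\mathsf A_\ell\xi\approx\xi,\qquad d_i\approx0.\tag{7}$$
The first three relations follow from (5) and (6). For the last one, let $\psi\ge0$ be $\mathcal L_i(\cdot,v_i)$ minus its tangent at $x_i$. We have $\psi(z^*)=\beta_i$, $\nabla\psi(z^*)=-d_i$ and $\|d_i\|\le K\|\bar x_i\|$. Hence $(z^*+d_i/K,v_i)$ lies in the ball, and
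$$0\le\psi(z^*+d_i/K)\le\beta_i-\|d_i\|^2/(2K).$$
By (6), the integral of $\beta_i$ is at most $D^2$.

### C. Dissipation in the Channels

The next lemma expresses the dissipation in terms of $x$ alone. A limiting form of (c) appears in the proof of [2, Theorem 2], where it propagates convergence obtained from strict convexity.

**Lemma 3.** *In $\mathcal P(K,D)$, for each $(i,j)\in\mathcal E$ and $\tau=\tau_{ij}$,*

*(a) $u_{ij}\approx-\frac\eta4\Delta_\tau x_i$;*

*(b) $\Delta_\tau^2x_i\approx0$;*

*(c) $\mathsf A_{T_{ij}}x_j\approx(1+\frac12\Delta_\tau)x_i$.*

*If the delays are not reciprocal, then also*

*(d) $\Delta_\delta x_i\approx0$ for some $\delta>0$ determined by the network and $i$.*

*Proof.* Let $A=\mathsf A_{T_{ij}}$ and $B=\mathsf A_{T_{ji}}$. Equation (4) reads
$$A(p_{ji}+\eta r_{ji})=-p_{ij}+\eta r_{ij}.$$
By (5) and (7), its $\xi$-component gives $Ar^\xi_{ji}\approx r^\xi_{ij}$, hence $Au_{ji}\approx u_{ij}$. Its $x$-component then gives
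$$\eta(x_i-Ax_j)\approx Ap^x_{ji}+p^x_{ij}\approx Au_{ji}+u_{ij}\approx2u_{ij}.\tag{8}$$
Exchanging $i$ and $j$ and applying $A$, we obtain $\eta(Ax_j-ABx_i)\approx2u_{ij}$. Adding this to (8) proves (a), and (a) with (8) proves (c). Moreover, $ABu_{ij}\approx Au_{ji}\approx u_{ij}$, which with (a) proves (b).

For (d), take a closed walk $\gamma$ through $i$ whose reverse $\gamma'$ has a different delay. Composing (c) along $\gamma$ gives
$$\mathsf A_{T(\gamma)}x_i\approx\prod_{(k,l)\in\gamma}\big(1+\tfrac12\Delta_{\tau_{kl}}\big)x_i .$$
The factors commute, so the right side is the same for $\gamma'$. Thus $\mathsf A_{T(\gamma)}x_i\approx\mathsf A_{T(\gamma')}x_i$. Since $\|\bar x_i\|\le2D$, (d) holds with $\delta=|T(\gamma)-T(\gamma')|$. ∎

## IV. Convergence Induced by Heterogeneous Communication Delays

### A. Convergence Analysis

Let $\chi(t)=\sqrt t$ if the delays are reciprocal, and $\chi(t)=1$ otherwise.

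**Theorem 1.** *If $\theta K<2\pi$, then every trajectory of (2)–(4) in $\mathcal P(K,D)$ satisfies*
$$\|\dot x\|_t^2+\int_0^tR\le C\chi(t)\qquad\text{for all }t\ge1.$$

*Proof.* Put $X=\|\dot x\|_t$. Call a signal $y$ *negligible* if its $L^2$ norm on every unit interval is at most $C$ and, for each $\epsilon>0$,
$$\|y\|_t\le\epsilon X+C_\epsilon\sqrt\chi\qquad\text{for all }t\ge1.$$
Here $C_\epsilon$ may also depend on $\epsilon$. Every signal $y\approx0$ is negligible. Linear combinations, $\mathsf A_\ell$ and $\mathsf I_\ell$ preserve negligibility.

**Step 1:** We show that $\Delta_\tau x_i$ is negligible for $\tau=\tau_{ij}$.

In the reciprocal case, integrate the identity
$$\|\Delta_\tau x_i\|^2=\Delta_\tau(\bar x_i^T\Delta_\tau x_i)-(\mathsf A_\tau\bar x_i)^T\Delta_\tau^2x_i$$
over $[0,t]$. The first term on the right contributes at most $C$. By Lemma 3(b) and the Cauchy–Schwarz inequality, the second contributes at most $C\sqrt t$.

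In the nonreciprocal case, take $\delta$ from Lemma 3(d). For each $\epsilon>0$,
$$|\Delta_\tau[\omega]|\le\epsilon|\omega|+C_\epsilon\big(|\Delta_\delta[\omega]|+|\Delta_\tau[\omega]|^2\big).$$
For $|\omega|\le\pi/\delta$, this follows from $|\Delta_\tau[\omega]|\le\tau|\omega|$ and $|\Delta_\delta[\omega]|\ge2\delta|\omega|/\pi$. For larger $|\omega|$, use $b\le\epsilon'+b^2/\epsilon'$ with $\epsilon'=\epsilon\pi/\delta$. The claim now follows from Lemma 1, applied to $\bar x_i$, and Lemma 3(b), (d).

By Lemma 3(a), (c), the signals $u_{ij}$ and $\mathsf A_{T_{ij}}x_j-x_i$ are negligible. By telescoping, so is $\Delta_\ell x_i$ whenever $\ell$ is the delay of a closed walk through $i$.

**Step 2:** We bound the primal speed by the dual speed. Define
$$G_i=-\nabla_z\mathcal L_i(z^*,v_i)+\tfrac12(\mathbf L\xi)_i .$$
This function vanishes at $w^*$, and
$$\|G_i\|\le C,\qquad\|\dot G_i\|\le K\|\dot v_i\|+C\|\dot\xi\|.\tag{9}$$
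By (5), $\dot x_i-G_i=-d_i+\sum_ju_{ij}$ is negligible. Hence so is
$$\mathsf I_\ell G_i=\Delta_\ell x_i-\mathsf I_\ell(\dot x_i-G_i)$$
for every delay $\ell$ of a closed walk through $i$.

Choose $\Omega>K$ with $\theta\Omega<2\pi$. The symbols $\mathsf I_\ell[\omega]=(e^{\imath\omega\ell}-1)/(\imath\omega)$ of these delays have no common zero in $[-\Omega,\Omega]$. Indeed, they are positive at $0$, and a common zero $\omega\ne0$ would give $\theta\ge2\pi/|\omega|$. By compactness, finitely many of them satisfy
$$1\le\frac{|\omega|}\Omega+C\sum_\ell|\mathsf I_\ell[\omega]|\qquad\text{for all real }\omega.$$
Apply Lemma 1 to $G_i$, use (7) and (9), and take the Euclidean norm over $i$. For every $\epsilon>0$, we obtain
$$X\le\frac K\Omega\|\dot v\|_t+\epsilon X+C_\epsilon\sqrt\chi.\tag{10}$$

**Step 3:** We bound the dual speed by the primal speed. Since $\dot v=\nabla_v\Phi$,
$$\|\dot v\|^2=\frac{d\Phi}{dt}-(\nabla_x\Phi)^T\dot x+\tfrac12(\mathbf Lx)^T\dot\xi.\tag{11}$$
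The Hessian bound gives $|\Phi(w)-\Phi(w^*)|\le C$. Furthermore,
$$\|\nabla_x\Phi\|_t\le(1+\epsilon)X+C_\epsilon\sqrt\chi,\qquad\|\mathbf Lx\|_t\le CX+C\sqrt\chi.\tag{12}$$
The first bound follows from (5). For the second, write $x_i-x_j=(x_i-\mathsf A_{T_{ij}}x_j)+\Delta_{T_{ij}}x_j$ and apply Lemma 1 with $|\Delta_\ell[\omega]|\le\ell|\omega|$.

Integrating (11) and using $\dot\xi\approx0$ and $\chi\ge1$ yields
$$\|\dot v\|_t\le(1+\epsilon)X+C_\epsilon\sqrt\chi.\tag{13}$$
Since $K/\Omega<1$, inequalities (10) and (13) with small $\epsilon$ give $X\le C\sqrt\chi$. The theorem follows from (12), (13) and
$$R=\|\nabla_x\Phi\|^2+\|\dot v\|^2+\tfrac14\|\mathbf Lx\|^2 .\qquad∎$$

A small residual does not yet imply optimality, because a stationary point may violate a constraint whose multiplier is zero. The next theorem excludes such limits.

**Theorem 2.** *If $\theta K<2\pi$, then every trajectory in $\mathcal P(K,D)$ converges to a single KKT point.*

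*Proof.* **Step 1:** We show that every cluster point is stationary. Let $w(t_m)$ converge, where $t_m\to\infty$. The state is bounded, and $\dot w$ is bounded in $L^2$ on unit intervals. Along a subsequence, $w(t_m+\cdot)$ therefore converges locally uniformly on $\mathbb R$ to a bounded function $\hat w$. The corresponding shifts of any square-integrable signal tend to zero in $L^2_{\rm loc}$.

By Lemma 3(b), $\Delta_\tau^2\hat x_i=0$ for $\tau=\tau_{ij}$. Thus $\hat x_i(t+k\tau)$ is affine in the integer $k$, and boundedness makes $\hat x_i$ periodic. The trajectory restarted at $t_m$ still belongs to $\mathcal P(K,D)$. Theorem 1 and weak lower semicontinuity give $\|\dot{\hat x}\|_t^2\le C\sqrt t$ for $t\ge1$. A periodic function with this property is constant.

Lemma 3(c) now shows that all $\hat x_i$ equal one point $\hat z$. Lemma 3(a) shows that the shifts of $u_{ij}$ tend to zero in $L^2_{\rm loc}$. By (7), $\hat\xi$ is constant. By (2), $\hat\mu_i$ is affine in $t$ and $\hat\lambda_{ik}$ is exponential in $t$. Both are bounded on $\mathbb R$, hence constant. Integrating (5) gives $\nabla_x\Phi(\hat w)=0$.

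Thus $\hat w$ is a stationary point. Since this holds for every cluster point, $R(t)\to0$.

**Step 2:** Fix such a point $\hat w$, and let $\hat V$ be the storage function centered at it. By (3), (5) and Step 1, the shifted port variables converge in $L^2_{\rm loc}$ to their equilibrium values. Hence $\hat V(t_m)\to0$.

Suppose that $J=\{(i,k):g_{ik}(\hat z)>0\}$ is nonempty. Choose $\varepsilon>0$ such that $\hat V\le\varepsilon$ implies $g_{ik}(x_i)\ge g_{ik}(\hat z)/2$ on $J$. While $\hat V\le\varepsilon$, Lemma 2 gives
$$\dot{\hat V}\le\sum_J\lambda_{ik}^2g_{ik}(\hat z)\le2\sum_J\lambda_{ik}^2g_{ik}(x_i)=\frac12\frac d{dt}\sum_J\lambda_{ik}^2.\tag{14}$$
Since $\lambda_{ik}g_{ik}(x_i)\to0$, we have $\sum_J\lambda_{ik}^2\le\varepsilon/2$ at every sufficiently late time at which $\hat V\le\varepsilon$.

Start from a late $t_m$ with $\hat V(t_m)\le\varepsilon/2$. By (14), $\hat V\le3\varepsilon/4$ for as long as $\hat V\le\varepsilon$, and therefore forever. Then $\lambda_{ik}>0$ grows exponentially for $(i,k)\in J$, contradicting boundedness.

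So $\hat w$ is a KKT point. Consequently $\hat V$ is nonincreasing, and it tends to zero. ∎

**Remark 1.** The condition $\theta K<2\pi$ is used only through the coefficient of $\|\dot v_i\|$ in (9). With equality constraints alone, that coefficient can be taken to be $\|H_i\|$. Convergence then holds for all costs and all initial conditions whenever $\theta\max_i\|H_i\|<2\pi$. The threshold has the form of Yorke's classical lower bound on periods of Lipschitz flows [12].

### B. Sharpness

Both lower bounds use the scalar problem
$$f_i=0,\qquad h_i(z)=\omega z,\qquad\omega>0,\tag{15}$$
without inequality constraints. The origin is a KKT point, the Hessians have norm $\omega$, and $R\ge\omega^2\|x\|^2$. The dynamics are linear, and Lemma 2 gives
$$\dot V=-\sum_{(i,j)\in\mathcal E}a_{ij}|e_{ij}|^2.\tag{16}$$

**Lemma 4.** *Let $\theta>0$ and $\omega=2\pi/\theta$. Start problem (15) with empty channels, $x_1(0)\ne0$, and all other states zero. Then $\liminf_{t\to\infty}t^{-1}\|x\|_t^2>0$, and $x(t)$ does not converge.*

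*Proof.* Let $\phi_1=0$, and let $\phi_i$ be the delay of some walk from $1$ to $i$. Closing two walks from $1$ to $j$ by the same return path shows that $\phi_i+T_{ij}-\phi_j\in\theta\mathbb Z$. Thus the functions $\varphi_i(t)=e^{-\imath\omega(t-\phi_i)}$ satisfy $\varphi_i(t-T_{ij})=\varphi_j(t)$. Define
$$Z(t)=\sum_i\varphi_i(x_i+\imath\mu_i)+\sqrt{\frac\eta2}\sum_{(i,j)\in\mathcal E}\int_{t-T_{ij}}^t\varphi_i\,s^{{\rm out},x}_{ij}.$$
By (2), the first sum has derivative $\sum\varphi_ip^x_{ij}$. By (4), the second term has the opposite derivative. Hence $Z\equiv x_1(0)\ne0$.

Suppose that $t_m^{-1}\|x\|_{t_m}^2\to0$ for some $t_m\to\infty$. The averages over $[0,t_m]$ of $\varphi_ix_i$, $\varphi_ie_{ij}$ and $\varphi_iu_{ij}$ tend to zero by (7) and Lemma 3(a). So do those of $\varphi_i\mu_i$ and $\varphi_i\xi_j$, for all $i,j$, by integration by parts, since $\dot\mu=\omega x$ and $\dot\xi\approx0$. For $t\ge0$,
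$$\sqrt{2\eta}\,s^{{\rm out},x}_{ij}=\eta(x_i+e_{ij})-u_{ij}-\tfrac12a_{ij}(\xi_i-\xi_j).$$
The average of each integral in $Z$ is $T_{ij}$ times the average of its integrand, up to $O(1/t_m)$. Therefore the average of $Z$ tends to zero, a contradiction.

Finally, any limit of $x$ would have to be zero, because $\mu$ is bounded. ∎

The next lemma shows that reciprocal delays damp a slow oscillation only at fourth order in its frequency.

**Lemma 5.** *Let the delays be reciprocal. There is $c>0$ such that, for all large $t$, problem (15) with $\omega=t^{-1/4}$ has a trajectory with empty initial channels, $V(0)\le1$ and $\|x\|_t^2\ge ct$.*

*Proof.* **Step 1:** By reciprocity, there are numbers $\phi_i$ with $T_{ij}=\tau_{ij}/2+\phi_j-\phi_i$. We seek a complex solution in which each signal of agent $i$, at time $t'$, is a constant amplitude times $e^{\sigma(t'-\phi_i)}$. We denote amplitudes by the same letters as the signals.

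Fix an edge and drop its indices from $a,\tau,E$. Equation (4) becomes
$$p_{ji}+\eta r_{ji}=e^{-\sigma\tau/2}(-p_{ij}+\eta r_{ij})$$
for both orientations. Put $p^\pm=(p_{ij}\pm p_{ji})/2$ and $q^\pm=(q_i\pm q_j)/2$, and use the same convention for other variables. With $\vartheta=\tanh(\sigma\tau/4)$, the two equations are equivalent to $p^+=-\eta\vartheta r^+$ and $\eta r^-=-\vartheta p^-$. By (3), for small $\sigma$ they are equivalent to
$$p^+=-\eta\vartheta(I+\eta\vartheta E^{-1})^{-1}q^+,\qquad p^-=-(I+\vartheta E/\eta)^{-1}Eq^- .\tag{17}$$

Substitute
$$\sigma=\omega\zeta,\qquad x=\mathbf 1+\omega^2\tilde x,\qquad\xi=\omega\tilde\xi,\qquad\mu=x/\zeta,$$
where $\mathbf 1^T\tilde x=0$, and put $\kappa=\zeta\tau/4$. We have
$$E^{-1}=\frac1a\begin{bmatrix}0&1\\-1&1\end{bmatrix},\qquad E^2=a^2\begin{bmatrix}0&-1\\1&-1\end{bmatrix}.$$
Expanding (17) and using $p_{ij}=p^++p^-$ gives
$$\begin{aligned}p^x_{ij}&=\omega(a\tilde\xi^--\eta\kappa)+O(\omega^2),\\ p^\xi_{ij}&=-\omega^2\Big(a\tilde x^-+\eta\kappa\tilde\xi^++\frac{a^2\kappa}\eta\tilde\xi^-+\frac{\eta^2\kappa^2}a\Big)+O(\omega^3).\end{aligned}\tag{18}$$

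**Step 2:** The remaining equations of (2) are
$$(\zeta+\zeta^{-1})x_i=\omega^{-1}\sum_jp^x_{ij},\qquad\zeta\tilde\xi_i=\omega^{-2}\sum_jp^\xi_{ij}.$$
By (17) and (18), they extend analytically to $\omega=0$. Write $\tilde\xi=\alpha\mathbf 1+\tilde\xi^\perp$ with $\mathbf 1^T\tilde\xi^\perp=0$, and put $m_i=1+\frac\eta4\sum_j\tau_{ij}$. Since $\tilde\xi^+=\tilde\xi_i-\tilde\xi^-$, the equations at $\omega=0$ take the form
$$m_i\zeta+\zeta^{-1}-\tfrac12(L\tilde\xi^\perp)_i=0,\qquad m_i\zeta\alpha+\tfrac12(L\tilde x)_i=F_i(\zeta,\tilde\xi^\perp),$$
where the $F_i$ are polynomials.

The first system has a solution with $\zeta=\zeta_0:=\imath(N/\sum_im_i)^{1/2}$. Its Jacobian in $(\zeta,\tilde\xi^\perp)$ is invertible there, because $L$ is invertible on zero-sum vectors and $\sum_i(m_i-\zeta_0^{-2})=2\sum_im_i\ne0$. The second system is linear in $(\alpha,\tilde x)$, and it is invertible because $\zeta_0\sum_im_i\ne0$. The full Jacobian is block triangular. The implicit function theorem therefore gives an exact solution for all small $\omega$, with $\zeta\to\zeta_0$ and bounded $\tilde x,\tilde\xi$.

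**Step 3:** By (18), $e_{ij}=p^\xi_{ij}/a_{ij}=O(\omega^2)$. Add (16) for the real and imaginary parts of the solution. Their total storage is $V_0e^{2t'\operatorname{Re}\sigma}$, where $V_0$ is bounded above and away from zero. Hence $0\le-\operatorname{Re}\sigma=O(\omega^4)$.

Take the imaginary part. The amplitudes satisfy $p_{ij}=O(\omega)$ and $r_{ij}=\mathrm{col}(1,0)+O(\omega)$, so its channel histories are $O(\omega)$. By linearity and (16), erasing these histories changes the state by $O(\omega)$ uniformly in time. The resulting trajectory has empty initial channels, bounded $V(0)$, and
$$x_i(t')=\operatorname{Im}e^{\sigma t'}+O(\omega)\qquad\text{for all }t'\ge0.$$
For $t=\omega^{-4}$, the modulus $|e^{\sigma t'}|$ is bounded away from zero on $[0,t]$, while $t\operatorname{Im}\sigma\to\infty$. Thus $\|x\|_t^2\ge ct$. Scaling by a constant gives $V(0)\le1$. ∎

The numbers $m_i$ act as inertias added by the channels. A related slowdown under diffusive coupling is described in [13]. We can now state the complete classification.

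**Theorem 3.** *Fix a network with positive delays.*

*(i) Algorithm (2)–(4) converges to a KKT point for every problem satisfying Assumption 1 and every initial condition if and only if $\theta=0$.*

*(ii) For all $K,D>0$, as $t\to\infty$,*
$$\sup_{\mathcal P(K,D)}\frac1t\int_0^tR=\begin{cases}\Theta(1),&\theta K\ge2\pi,\\ \Theta(t^{-1/2}),&\theta K<2\pi\text{ and the delays are reciprocal},\\ \Theta(t^{-1}),&\theta K<2\pi\text{ and the delays are not reciprocal}.\end{cases}$$

*Both statements remain true if the channels are required to be initially empty.*

*Proof.* Part (i) follows from Theorem 2 and Lemma 4. The upper bounds in (ii) follow from $R\le C$ and Theorem 1.

For the lower bounds, use problem (15) and $R\ge\omega^2\|x\|^2$, scaling each trajectory so that $V(0)\le D^2$. In the first case, Lemma 4 applies with $\omega=2\pi/\theta\le K$. In the second, Lemma 5 applies for large $t$ and gives an average of at least $cD^2t^{-1/2}$. In the third, any fixed trajectory with $\omega=K$ and $x(0)\ne0$ has $\int_0^1R>0$. ∎

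**Remark 2.** The constants in the upper bounds are independent of the dimension, but depend on the delays. Some such dependence is to be expected: without delays, (15) has the undamped solution $x_i=\cos\omega t$, $\mu_i=\sin\omega t$, $\xi_i=0$. The order $t^{-1/2}$ is a worst case over the class, and a fixed problem may converge faster. The rates concern $R$. Feasibility of the limit is supplied by Theorem 2.

### C. Comparison With Phase Lead Compensation

Let $\nu_i$ denote the right side of the equation for $\dot x_i$ in (2). A compensated agent of [1] replaces that equation by
$$\dot\rho_k=-b_k\rho_k+c_k\nu_i,\qquad x_i=\sum_{k=1}^m\rho_k,$$
where $m\ge2$, $0=b_1<b_2<\dots<b_m$ and $c_k>0$. In $V$, its term $\frac12\|\bar x_i\|^2$ is replaced by
$$\frac{\|\rho_1-z^*\|^2}{2c_1}+\sum_{k\ge2}\frac{\|\rho_k\|^2}{2c_k}.\tag{19}$$
The state then stays within a fixed multiple of $D$ of $w^*$. We enlarge the balls defining $\mathcal P(K,D)$ accordingly, and allow constants to depend on the compensators.

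**Proposition 1.** *If at least one agent is compensated, then for arbitrary positive delays every trajectory in $\mathcal P(K,D)$ satisfies $\int_0^\infty R\le C$.*

*Proof.* The derivative of (19) is $\bar x_i^T\nu_i-\sum_{k\ge2}(b_k/c_k)\|\rho_k\|^2$. Hence (7) and Lemma 3(a)–(c) remain valid, and $\rho_k\approx0$ for $k\ge2$. For a compensated agent and any fixed $\ell>0$,
$$\dot x_i\approx\Big(\sum_kc_k\Big)\nu_i,\qquad c_2\mathsf I_\ell\nu_i=\Delta_\ell\rho_2+b_2\mathsf I_\ell\rho_2\approx0 .$$
Thus $\Delta_\ell x_i\approx0$. Lemma 3(c) and connectivity extend this relation to all agents, so $\mathsf I_\ell\nu_i\approx0$ for all $i$. Lemma 3(a) gives $u_{ij}\approx0$, and therefore $\nu_i\approx G_i$.

Step 2 in the proof of Theorem 1 now applies with any $\Omega>0$, using the single length $\ell=\pi/\Omega$. It gives $X\le(C/\Omega)\|\dot v\|_t+C_\Omega$. Step 3 bounds each of $\|\nabla_x\Phi\|_t$, $\|\mathbf Lx\|_t$ and $\|\dot v\|_t$ by $CX+C$. In these bounds $C$ is independent of $\Omega$. Taking $\Omega$ large completes the proof. ∎

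Below the resonance threshold, nonreciprocal delays thus achieve the same worst-case order as phase lead compensation. Reciprocal delays, which include all delay patterns on a tree, do not.

## V. Application to Target Matching Problem

The example in [1] assigns five robots to five targets by minimizing a linear cost over doubly stochastic matrices. Assumption 1 holds, with the matrix of entries $1/5$ as a Slater point. The robots communicate over a ring with delays in $[0.2,0.3]$ seconds.

Remove all compensators. The table lists the guarantees of Theorems 1 and 2 for four delay patterns in this range. Delays that are not listed equal $0.25$.

| Modified delays | $\theta$ | Convergence guaranteed for | Bound on $\frac1t\int_0^tR$ |
|---|---|---|---|
| none | $0.25$ | $K<8\pi$ | $O(t^{-1/2})$ |
| $T_{12}=0.251$ | $0.001$ | $K<2000\pi$ | $O(t^{-1})$ |
| $T_{12}=T_{21}=\sqrt2/5$ | $0$ | every $K$ | $O(t^{-1/2})$ |
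| $T_{12}=\sqrt2/5$ | $0$ | every $K$ | $O(t^{-1})$ |

The second row shows that the effect does not rest on exact irrationality. One extra millisecond in one direction raises the threshold by a factor of 250 and improves the order.

If the ten delays are drawn from any joint density, then almost surely $\tau_{12}/\tau_{23}$ is irrational and the two directions around the ring have different delays. The uncompensated algorithm then converges to an optimal solution of the linear program, with the bound $O(t^{-1})$. This holds for all positions of robots and targets and all initial conditions, and the robots need no knowledge of the delays.

## VI. Conclusion

We have shown that delayed scattering channels can supply the damping that primal-dual dynamics lack under general convexity. The greatest common divisor of the closed-walk delays determines exactly when this damping suffices for a class of problems. Below that threshold, reciprocity of the delays decides between the sharp orders $t^{-1/2}$ and $t^{-1}$, and the latter matches phase lead compensation.
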